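\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\norm}[1]{\|#1\|}
\newcommand{\ball}{\mathcal{B}}
\newcommand{\range}{\mathcal{R}}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}

\title{COMPRESSIVE SENSING RECOVERY WITH STRUCTURED GENERATIVE MODELS: A SHORT PROOF WITHOUT NETS}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Generative priors allow a signal to be recovered from few random measurements. Xu, Zeng, and Romberg showed that when a short codeword controls most of the generator's output, the number of measurements need only scale with the length of that codeword. In this paper, we give a short proof of their theorem that uses no covering sets and no chaining. We study the amount by which the measurement matrix violates the required distance bound. At any fixed pair of latent points this violation is exactly zero with high probability. Its average slope is therefore exponentially small, and an elementary inequality shows that its maximum is small too. The proof reproduces the original error coefficients, holds for all signals and noise vectors at once, and makes every constant explicit.
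\end{abstract}

\section{INTRODUCTION}

Compressive sensing (CS) asks for a signal $x^*\in\R^N$ given $M\ll N$ noisy linear measurements $y=\Phi x^*+w$. The matrix $\Phi$ has a large null space, so recovery needs a prior. A generative prior says that $x^*$ is close to the range of a Lipschitz map $G$ on a low-dimensional latent space. The estimate is then the point of that range that best explains $y$.

Xu, Zeng, and Romberg \cite{xzr} considered a latent variable in $\R^L$ made of a codeword $c\in\R^D$ and a second part $v$ that moves the output by at most $\beta$. By their Theorem 5.1, a number of Gaussian measurements proportional to $D$ gives recovery up to an error term involving $\beta$, and a number proportional to $L$ removes that term. Nearly all the work goes into showing that $\Phi$ does not shrink the distance between any two generated signals by much. This is easy for one pair. The difficulty is to treat all pairs together while keeping $M$ independent of $N$.

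In this paper, we pass from one pair to all pairs by averaging. Let
\begin{equation}\label{eq:psi}
\psi(x)=(1-\epsilon)\norm{x}-\norm{\Phi x},
\end{equation}
and call $\max\{\psi(G(z)-G(z')),0\}$ the \emph{violation} at the latent pair $(z,z')$. We bound the maximum of the violation by one moment of its slope between two random points, and we estimate that moment by Cauchy--Schwarz. These two steps use only the chi-square distribution and are proved in full. The one random matrix result we quote is the classical bound on the largest singular value of a Gaussian matrix. It enters only in the last step, where it supplies the factor $2+\sqrt{N/M}$ in the error coefficients, as it does in \cite{xzr}.

\section{Related Work}

The closest earlier work is that of Bora, Jalal, Price, and Dimakis \cite{bora}. They named the required distance bound the set-restricted eigenvalue condition, showed that it implies recovery, and proved it for Lipschitz generators. Their proof applies the Johnson--Lindenstrauss lemma to a net and controls the remaining points through a chain of finer nets. The proof in \cite{xzr} follows this plan. It counts the links at every scale, assigns each scale its own distortion, and sums two series, one for errors and one for failure probabilities. Later work such as \cite{liu} uses the same chain.

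Existing general tools shorten the argument at a price. A single net combined with the operator norm of $\Phi$ multiplies the discretization error by about $\sqrt{N/M}$, which puts $N$ into the number of measurements. Embedding theorems for arbitrary sets \cite{dirksen,liaw} avoid this loss, but they are proved by generic chaining and still need an estimate of the complexity of the range.

Our tool comes from the study of path continuity. Lemma \ref{lm:slope} below is a special case of the fractional Morrey--Sobolev inequality \cite[Theorem 8.2]{dpv}, closely related to the lemma of Garsia, Rodemich, and Rumsey \cite{grr}. We prove it directly, with a constant independent of the dimension. Combining such an inequality with Fubini's theorem is a standard route to Kolmogorov's continuity criterion \cite[Section 2.1]{sv}. Bounding an optimal constant in terms of a fraction of itself is also a familiar device, used in CS in \cite{bddw}. Our last step is a rearrangement of the triangle inequalities in \cite{bora,xzr}. The step that we have not found in earlier work is to apply the slope inequality to the violation, truncated at zero. The truncation carries the small one-point failure probability into the slope estimate, so the net is no longer needed either.

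\section{Theoretical recovery guarantee}

We state the theorem with separate parameters for the accuracy $\eta$ and the failure probability $\delta$. Throughout, $\norm{\cdot}$ is the Euclidean norm, $\ball^d(r)$ is the open ball of radius $r>0$ about the origin of $\R^d$, and logarithms are natural.

\begin{theorem}\label{thm:main}
Let $G:\R^D\times\R^{L-D}\to\R^N$ be $T$-Lipschitz, with $\norm{G(c,v_1)-G(c,v_2)}\le\beta$ for all $c\in\ball^D(r_c)$ and $v_1,v_2\in\ball^{L-D}(r_v)$. Write $\range=G(\ball^D(r_c)\times\ball^{L-D}(r_v))$. Let $\Phi\in\R^{M\times N}$ have independent $\mathcal N(0,1/M)$ entries. Fix $\epsilon,\delta\in(0,1)$ and $\eta>0$, and set
\begin{equation}\label{eq:m}
m(d,r)=\frac{16d}{\epsilon^2}\log\Big(2+\frac{108\,Tr}{\eta}\Big)+\frac{2}{\epsilon^2}\log\frac3\delta .
\end{equation}

If $M\ge m(D,r_c)$, the following holds with probability at least $1-\delta$. For all $x^*\in\R^N$ and $w\in\R^M$, with $y=\Phi x^*+w$, and all $\bar x,\hat x\in\range$ such that $\norm{y-\Phi\hat x}\le\norm{y-\Phi\bar x}$,
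\begin{equation}\label{eq:rec1}
\norm{x^*-\hat x}\le
\frac{5+2\sqrt{N/M}-\epsilon}{1-\epsilon}\norm{x^*-\bar x}
+\frac{6+2\sqrt{N/M}-2\epsilon}{1-\epsilon}\,\beta
+\frac{2\norm w+\eta}{1-\epsilon}.
\end{equation}

If $M\ge m\big(L,\sqrt{r_c^2+r_v^2}\big)$, the same statement holds with the bound
\begin{equation}\label{eq:rec2}
\norm{x^*-\hat x}\le
\frac{5+2\sqrt{N/M}-\epsilon}{1-\epsilon}\norm{x^*-\bar x}
+\frac{2\norm w+\eta}{1-\epsilon}.
\end{equation}
\end{theorem}

In \cite{xzr}, $\bar x$ minimizes $\norm{x^*-x}$ and $\hat x$ minimizes $\norm{y-\Phi x}$ over $\range$, so the hypothesis on $\bar x$ and $\hat x$ is met. To obtain the form given there, take $\epsilon<1/2$ and $\eta=108\delta$, which makes the additive term $\eta/(1-\epsilon)$ at most $216\delta$. Let $(d,r)$ be either pair in the theorem, put $\rho=Tr/\delta$, and suppose that $Tr\ge1$. If $\rho\ge2$, then $\log(2+\rho)\le2\log\rho$ and $\log(3/\delta)\le\log(3\rho)\le3\log\rho$, so it is enough that
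\begin{equation}\label{eq:original}
M\ge\frac{38\,d}{\epsilon^2}\log\frac{Tr}{\delta}.
\end{equation}
If $\rho<2$, no condition on $\Phi$ is needed, because $\norm{\bar x-\hat x}$ is at most $\beta+4\delta$ in the first part and at most $4\delta$ in the second. For $Tr<1$ the same calculation applies, with $38$ replaced by $38+2\log_2(1/(Tr))$.

The proof in \cite{xzr} likewise assumes ``reasonable values'' of $r$, $T$, and $L$, and some such convention is necessary if the term $\log(1/\delta)$ is to be absorbed as in \eqref{eq:original}. Take $D=1$, $G(c,v)=ce_1$, $r_c=\rho\delta$, $x^*=0$, and $w=\delta e_1$, and let $\phi$ be the first column of $\Phi$. The least squares coefficient $\delta\phi_1/\norm\phi^2$ lies in $(\rho\delta/2,\rho\delta)$ with a positive probability that depends only on $M$ and $\rho$. For large fixed $\rho$, this event contradicts the error bound. Yet $M$ in \eqref{eq:original} can stay fixed as $\delta\to0$. Condition \eqref{eq:m} is valid for all values of the parameters.

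\subsection{Proof of the main theorem}

The proof begins with two standard facts about a single vector.

\begin{lemma}\label{lm:one}
For every fixed $x\in\R^N$ and every integer $1\le p\le M$,
\[
\Prob\{\psi(x)>0\}\le e^{-\epsilon^2M},
\qquad
\E\big(\norm x+\norm{\Phi x}\big)^{2p}\le(3\norm x)^{2p}.
\]
\end{lemma}

To check these we may take $\norm x=1$, so that $X=M\norm{\Phi x}^2$ is chi-square with $M$ degrees of freedom and $\E e^{-\lambda X}=(1+2\lambda)^{-M/2}$. Markov's inequality with $1+2\lambda=(1-\epsilon)^{-2}$ gives
\[
\Prob\{X<(1-\epsilon)^2M\}\le\big((1-\epsilon)e^{\epsilon-\epsilon^2/2}\big)^M\le e^{-\epsilon^2M}.
\]
Also $\E\norm{\Phi x}^{2p}=\prod_{j=0}^{p-1}(1+2j/M)\le3^p$. The second claim follows from Minkowski's inequality, since $1+\sqrt3<3$.

\medskip
\textbf{\textit{From the average slope to the maximum:}}
Let $f$ be a Lipschitz function on a nonempty open convex set $\Omega\subset\R^n$ of diameter at most $\Delta$. Let $U,V$ be independent uniform points of $\Omega$, and define
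\begin{equation}\label{eq:Q}
Q(f)=\left(\E_{U,V}\frac{|f(U)-f(V)|^p}{\norm{U-V}^p}\right)^{1/p},\qquad p=4n .
\end{equation}
Rescaling the domain leaves $\Delta\,Q(f)$ unchanged, so assume $\Delta=1$. Let $H$ be the least constant such that $|f(a)-f(b)|\le H\sqrt{\norm{a-b}}$ on $\Omega$. It is finite because $f$ is Lipschitz.

Fix $a\ne b$ in $\Omega$ and set
\[
t=\norm{a-b}/16,\qquad U'=(1-t)a+tU,\qquad V'=(1-t)b+tV .
\]
Then $\norm{U'-a}\le t$ and $\norm{V'-b}\le t$, so $\norm{U'-V'}\le18t$. By convexity, $(U',V')$ is uniform on a subset of $\Omega\times\Omega$ of relative volume $t^{2n}$. Jensen's inequality therefore gives
\[
\E|f(U')-f(V')|
\le18t\left(\E\frac{|f(U')-f(V')|^p}{\norm{U'-V'}^p}\right)^{1/p}
\le18t\cdot t^{-2n/p}\,Q(f)=18\sqrt t\,Q(f).
\]
Passing from $a$ to $b$ through $U'$ and $V'$, we get
\[
|f(a)-f(b)|\le2H\sqrt t+18\sqrt t\,Q(f)=\frac{H+9Q(f)}{2}\sqrt{\norm{a-b}} .
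\]
Since $H$ is the least such constant, $H\le(H+9Q(f))/2$, that is, $H\le9Q(f)$. This proves the next lemma, in which the Lipschitz constant of $f$ does not appear.

\begin{lemma}\label{lm:slope}
If $f$ is Lipschitz on a nonempty open convex set $\Omega\subset\R^n$ of diameter at most $\Delta$, then $|f(a)-f(b)|\le9\Delta\,Q(f)$ for all $a,b\in\Omega$.
\end{lemma}

\textbf{\textit{The distance bound for all generated signals:}}
Let $K\subseteq\ball^d(r)$ be nonempty, open, and convex, let $g:K\to\R^N$ be $T$-Lipschitz, and suppose $M\ge8d$. The set $\Omega=K\times K\subset\R^{2d}$ has diameter at most $2\sqrt2\,r$, and the exponent in \eqref{eq:Q} is $p=8d$. For $a=(z,z')\in\Omega$ define
\[
F(a)=g(z)-g(z'),\qquad f(a)=\max\{\psi(F(a)),0\}.
\]
The map $F$ is $\sqrt2\,T$-Lipschitz. For every $\Phi$, the violation $f$ is Lipschitz and vanishes when $z=z'$. Lemma \ref{lm:slope} thus gives $\sup f\le18\sqrt2\,r\,Q(f)$.

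To estimate $Q(f)$, fix $a,b\in\Omega$ and put $h=F(a)-F(b)$. Let $A$ be the event that $f(a)>0$ or $f(b)>0$. Outside $A$ both values are zero, so by the triangle inequality
\[
|f(a)-f(b)|\le\mathbf 1_A\,\big(\norm h+\norm{\Phi h}\big).
\]
Cauchy--Schwarz and the two parts of Lemma \ref{lm:one} now give
\[
\E_\Phi|f(a)-f(b)|^p\le\Prob(A)^{1/2}(3\norm h)^p
\le\sqrt2\,e^{-\epsilon^2M/2}\big(3\sqrt2\,T\norm{a-b}\big)^p .
\]
Divide by $\norm{a-b}^p$ and average over $a$ and $b$. By Fubini's theorem,
\[
\E_\Phi(\sup f)^p\le(18\sqrt2\,r)^p\,\E_\Phi Q(f)^p\le\sqrt2\,e^{-\epsilon^2M/2}(108\,Tr)^p .
\]
Markov's inequality turns this into the set-restricted eigenvalue condition.

\begin{lemma}\label{lm:srec}
Let $g:K\to\R^N$ be $T$-Lipschitz on a nonempty open convex set $K\subseteq\ball^d(r)$, and let $M\ge8d$. Except with probability at most $\sqrt2\,(108\,Tr/\eta)^{8d}e^{-\epsilon^2M/2}$,
\begin{equation}\label{eq:srec}
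\psi(s-s')\le\eta\qquad\text{for all }s,s'\in g(K).
\end{equation}
\end{lemma}

\textbf{\textit{Recovery with structured latent variables:}}
For the first part of the theorem, take $K=\ball^D(r_c)$ and $g(c)=G(c,0)$. Every point of $\range$ is within $\beta$ of $g(K)$. The condition $M\ge m(D,r_c)$ implies $M\ge8D$ and makes the failure probability in Lemma \ref{lm:srec} at most $\sqrt2\,\delta/3$.

An $M\times N$ matrix with independent $\mathcal N(0,1)$ entries has operator norm greater than $\sqrt M+\sqrt N+u$ with probability at most $e^{-u^2/2}$, for every $u>0$ \cite[Theorem II.13]{ds}. With $u=\sqrt M$, this gives
\begin{equation}\label{eq:op}
\norm\Phi_{\mathrm{op}}\le\kappa:=2+\sqrt{N/M}
\end{equation}
except with probability at most $e^{-M/2}\le\delta/3$. Hence \eqref{eq:srec} and \eqref{eq:op} hold together with probability at least $1-\delta$. Fix such a $\Phi$, and note that $\psi$ is then $(1-\epsilon+\kappa)$-Lipschitz.

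Let $x^*,w,\bar x,\hat x$ be as in the theorem, and write $\alpha=\norm{x^*-\bar x}$. Choose $\bar s,\hat s\in g(K)$ within $\beta$ of $\bar x,\hat x$, respectively. The vector $x^*-\hat x$ is within $\alpha+2\beta$ of $\bar s-\hat s$, so \eqref{eq:srec} gives
\[
\psi(x^*-\hat x)\le\eta+(1-\epsilon+\kappa)(\alpha+2\beta).
\]
Since $\hat x$ fits the measurements at least as well as $\bar x$,
\[
\norm{\Phi(x^*-\hat x)}\le\norm{y-\Phi\hat x}+\norm w\le\norm{y-\Phi\bar x}+\norm w\le\kappa\alpha+2\norm w .
\]
Adding the last two displays and using \eqref{eq:psi}, we obtain
\[
(1-\epsilon)\norm{x^*-\hat x}\le(1-\epsilon+2\kappa)\,\alpha+2(1-\epsilon+\kappa)\,\beta+2\norm w+\eta ,
\]
which is \eqref{eq:rec1}.

For the second part, take $K=\ball^D(r_c)\times\ball^{L-D}(r_v)\subseteq\ball^L\big(\sqrt{r_c^2+r_v^2}\big)$ and $g=G$. Now $g(K)=\range$, so the same argument applies with $0$ in place of $\beta$ and gives \eqref{eq:rec2}. This completes the proof of Theorem \ref{thm:main}. \hfill$\square$

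\section{CONCLUSION}

We proved both parts of the recovery theorem of Xu, Zeng, and Romberg, with their error coefficients and an explicit number of measurements. One moment estimate for the slope of the violation replaces the covering numbers, the union bounds over nets, and the sums over scales. Lemma \ref{lm:srec} uses the distribution of $\Phi$ only through the two single-vector estimates of Lemma \ref{lm:one}, so it holds for any random matrix that satisfies them.

\end{document}
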